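\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}
\newtheorem{proposition}{Proposition}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\hL}{\widehat{\mathbf{L}}}
\newcommand{\hV}{\widehat{\mathbf{V}}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bfseries A Short Proof that Sparse Approximate Inverses
Control the Reverse KL Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nearest-neighbor Vecchia filter of Nag and Katzfuss obtains a sparse
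covariance factor by approximately inverting a triangular precision factor.
Its main guarantee bounds the resulting reverse Kullback--Leibler (KL)
divergence in terms of the Frobenius residual $\eps$ and the condition number
$\kappa$ of the precision factor, provided that $\kappa\eps<1$. The original
proof controls singular values through the perturbation theorems of Weyl and
Mirsky. We give a proof without perturbation theory. The relevant determinant
is read off the diagonal of the residual, and the bound follows from the
power series of the logarithm. This recovers the full result, with a smaller
constant and under the weaker condition $\eps<1$. For the least-squares
factor that the filter actually computes, the same calculation bounds the
divergence by $(\kappa^2-\frac12)\eps^2$ with no condition on $\eps$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Vecchia approximations describe a high-dimensional Gaussian distribution by a
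sparse triangular factor of its precision matrix \citep{Vecchia,SKO}. To use
them in a Kalman filter, which propagates covariances, \citet{NK} developed a
decomposition in three stages. The first two produce a precision factor
$\bV$. Stage~3 replaces $\bV^{-\top}$ by the matrix $\bL$ of prescribed
sparsity that makes the residual $\bI-\bL\bV^\top$ smallest in Frobenius
norm, i.e., by a sparse approximate inverse in the sense of \citet{GH}.

The statistical justification for this step, and the main theoretical result
of \citet{NK}, is their Proposition~1. It states that the minimizer is a
valid covariance factor, and that a small residual implies a small reverse
Kullback--Leibler (KL) divergence. Their proof, the only one we know of,
expresses the divergence through the singular values of $\bV^\top\bL$. It
then applies Weyl's inequality to keep these away from zero, Mirsky's theorem
to bound their total squared distance from one, and Taylor's theorem to each
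of them.

We show that the singular values need not be controlled at all. The products
$\bV^\top\bL$ and $\bL\bV^\top$ are triangular and have the same diagonal, so
the log-determinant in the divergence is an explicit function of $n$ entries
of the residual. This shortens the proof and strengthens the conclusion.

Several ingredients are taken from earlier work. Our least-squares argument
is that of \citet{NK} in condensed form; see \citet{Gonzalez} for the general
view of approximate inverses as orthogonal projections. We also retain the
similarity transformation by which \citet{NK} bring in the condition number.
Reducing the log-determinant in a Gaussian KL divergence to the diagonal of a
triangular factor is standard, and is used to derive optimal factors by
\citet{SKO} and \citet[Sec.~S2]{NK}. The particular decomposition
\eqref{eq:split} below is also known. \citet[Sec.~4 and App.~B.18]{Yang} use
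it for stable floating-point evaluation, and it is the linear case of the
calculation behind the transportation inequality of \citet{Talagrand}; see
\citet{CG} for a version with triangular maps. Our contribution is to notice
that the logarithmic terms of this decomposition are bounded directly by the
Stage-3 residual, with no condition number.

Section~\ref{sec:method} states the results and compares the two arguments,
Section~\ref{sec:examples} examines sharpness, and
Section~\ref{sec:conclusions} summarizes. Complete proofs, which assume no
result of the works just cited, are in Section~\ref{app:proofs} after the
references.

\section{Methodology}\label{sec:method}

\subsection{Model and Overview}\label{sec:model}

Let $\bV\in\mathbb R^{n\times n}$ be upper triangular with positive diagonal,
and let $\kappa=\|\bV\|_2\|\bV^{-1}\|_2\ge1$. For a mean vector $\bm\nu$ and
a nonsingular lower-triangular matrix $\bL$, the target and its approximation
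are
\[
P_{\bV}=\normal\big(\bm\nu,(\bV\bV^\top)^{-1}\big),\qquad
Q_{\bL}=\normal\big(\bm\nu,\bL\bL^\top\big).
\]
The usual formula for the divergence between Gaussian distributions reads
\begin{equation}\label{eq:kl}
\KL(Q_{\bL}\|P_{\bV})=\tfrac12\big[\tr(\bV\bV^\top\bL\bL^\top)-n
-\log\det(\bV\bV^\top\bL\bL^\top)\big].
\end{equation}

\paragraph{Sparsity pattern}
For each $i$, fix a set $\cJ_i\subseteq\{1,\dots,i\}$ that contains $i$, and
let $\mathcal M$ be the space of matrices whose $i$th row is supported on
$\cJ_i$ for every $i$. The support pattern of \citet{NK} is one such choice.
Neither its geometry nor the sparsity of $\bV$ is needed below.

\paragraph{Stage 3}
The covariance factor is defined by the problem
\begin{equation}\label{eq:stage3}
\min_{\bL\in\mathcal M}\|\bI-\bL\bV^\top\|_F^2 .
\end{equation}
Write $\hV_i=\bV_{:,\cJ_i}$, with columns in increasing order,
$\bG_i=\hV_i^\top\hV_i$, and $p_i=|\cJ_i|$. The symbol $\be_j$ denotes the
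$j$th unit vector of the appropriate length.

\subsection{Reverse KL via the Diagonal of the Residual}\label{sec:main}

The next statement consists of all of Proposition~1 of \citet{NK}, together
with the stronger bound \eqref{eq:new}.

\begin{proposition}[The residual bounds the reverse KL]\label{prop:main}
\mbox{}
\begin{enumerate}
\item[(a)] Problem \eqref{eq:stage3} has exactly one minimizer $\hL$, given
by
\[
\hL_{i,\cJ_i}^\top=V_{ii}\,\bG_i^{-1}\be_{p_i},\qquad i=1,\dots,n.
\]
We have $\widehat L_{ii}=V_{ii}[\bG_i^{-1}]_{p_ip_i}>0$. Thus $\hL$ is
nonsingular, and $Q_{\hL}$ is a nondegenerate Gaussian distribution with
covariance factor in $\mathcal M$. Moreover,
\[
\|\bI-\hL\bV^\top\|_F^2=\sum_{i=1}^n\big(1-V_{ii}\widehat L_{ii}\big),
\qquad 0\le1-V_{ii}\widehat L_{ii}<1 .
\]
\item[(b)] Let $\bL$ be an arbitrary nonsingular lower-triangular matrix, let
$\eps=\|\bI-\bL\bV^\top\|_F$, and let $\sigma_1,\dots,\sigma_n$ be the
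singular values of $\bV^\top\bL$. Then
\begin{equation}\label{eq:sv}
\KL(Q_{\bL}\|P_{\bV})
=\tfrac12\sum_{k=1}^n\big(\sigma_k^2-1-\log\sigma_k^2\big).
\end{equation}
Whenever $\eps<1$,
\begin{equation}\label{eq:new}
\KL(Q_{\bL}\|P_{\bV})\le\tfrac12\big(\kappa^2+(1-\eps)^{-1}\big)\eps^2 .
\end{equation}
In particular, $\kappa\eps\le\delta<1$ implies
\begin{equation}\label{eq:old}
\KL(Q_{\bL}\|P_{\bV})\le\tfrac12\big(1+(1-\delta)^{-2}\big)\kappa^2\eps^2 .
\end{equation}
\end{enumerate}
\end{proposition}

\noindent
Part~(a) and the identity \eqref{eq:sv} are direct computations, here as in
the original. The simplification concerns the inequality, which we prove
without using \eqref{eq:sv}. Denote the residual and its diagonal entries by
\[
\bR=\bI-\bL\bV^\top,\qquad r_i=R_{ii}=1-V_{ii}L_{ii}.
\]
Completing the square in \eqref{eq:kl} gives
\begin{equation}\label{eq:split}
\KL(Q_{\bL}\|P_{\bV})=\tfrac12\|\bV^\top\bR\bV^{-\top}\|_F^2
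+\sum_{i=1}^n\varphi(r_i),\qquad \varphi(r)=-r-\log|1-r|.
\end{equation}
The two terms of \eqref{eq:split} yield the two terms of \eqref{eq:new}.

\paragraph{Relation to the singular-value proof}
Both proofs sum a function that is quadratic near zero over $n$ numbers, and
so both need to bound the largest of these numbers and their sum of squares.
In \citet[Sec.~S1]{NK}, the numbers are the $\sigma_k-1$, and the two bounds
are supplied by the theorems of Weyl and Mirsky, each with the loss of a
factor $\kappa$. Here the numbers are the $r_i$, and both bounds are
contained in $\sum_ir_i^2\le\eps^2$, which holds by the definition of the
Frobenius norm. No substitute for the two theorems is required. Indeed,
\eqref{eq:new} covers cases in which the $\sigma_k$ are arbitrarily far from
one (Section~\ref{sec:examples}).

\subsection{The Stage-3 Solution with Arbitrary Residual}\label{sec:uncond}

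Since $\eps^2$ is a sum over $n$ rows, even the condition $\eps<1$ may fail
on a large grid. For the minimizer of \eqref{eq:stage3}, it can be dropped.

\begin{proposition}[Stage 3 needs no smallness condition]\label{prop:uncond}
With $\eps=\|\bI-\hL\bV^\top\|_F$,
\[
\KL(Q_{\hL}\|P_{\bV})\le\big(\kappa^2-\tfrac12\big)\eps^2 .
\]
\end{proposition}

\noindent
The right-hand side of \eqref{eq:old} is at least $\kappa^2\eps^2$.
Proposition~\ref{prop:uncond} therefore improves on it wherever it applies,
and uses the same inputs, namely $\kappa$ and the diagonals of $\bV$ and
$\hL$. It is a by-product and plays no role in the proof of
Proposition~\ref{prop:main}.

\section{Analytical Examples}\label{sec:examples}

Two choices of $\bV$ and $\bL$ in Proposition~\ref{prop:main}(b) show that
both terms of \eqref{eq:new} are needed. In each, $n=2$, and the residual has
a prescribed norm $\eps\in(0,1)$.

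\paragraph{Off-diagonal residual}
Let
\[
\bV=\begin{pmatrix}1&0\\0&\kappa\end{pmatrix},\qquad
\bL=\begin{pmatrix}1&0\\-\eps&1/\kappa\end{pmatrix},\qquad\text{so that}\qquad
\bV^\top\bL=\begin{pmatrix}1&0\\-\kappa\eps&1\end{pmatrix}.
\]
Here $r_1=r_2=0$, and the divergence equals $\kappa^2\eps^2/2$, the first
term of \eqref{eq:new}. The singular values of $\bV^\top\bL$ have product
one, and the larger is at least $\kappa\eps$, so the smaller tends to zero as
$\kappa\to\infty$. For $\kappa=100$ and $\eps=0.1$, the divergence is $50$
and the bound \eqref{eq:new} is less than $50.006$, while \eqref{eq:old} does
not apply.

\paragraph{Diagonal residual}
Let $\bV=\bI$ and $\bL=\diag(1-\eps,1)$. The divergence is
$\eps^2/2-\eps-\log(1-\eps)$. As $\eps\to0$, both this quantity and the bound
\eqref{eq:new} are $\eps^2+\mathcal O(\eps^3)$. As $\eps\to1$, the divergence
tends to infinity, and so must any bound in terms of $\kappa$ and $\eps$ that
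holds for all $\bL$.

\section{Conclusions}\label{sec:conclusions}

The guarantee of \citet{NK} for Stage~3 follows from ordinary least squares,
the determinant of a triangular matrix, one norm inequality, and the series
of the logarithm. This argument also shows that the condition number is
needed only for the quadratic term of \eqref{eq:split}, which can be bounded
however large the residual is. The hypothesis $\kappa\eps<1$ can thus be
relaxed to $\eps<1$ for general factors and omitted for the least-squares
factor. Like the original result, these bounds concern the error relative to
$P_{\bV}$, and not the errors of Stages~1 and~2.

\bigskip
\begin{center}
{\large\bfseries SUPPLEMENTARY MATERIAL}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}\label{app:proofs}

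The notation $\bR$, $r_i$ and $\varphi$ is that of Section~\ref{sec:main}. We
use the standard inequality $\|\mathbf{ABC}\|_F\le
\|\mathbf A\|_2\|\mathbf B\|_F\|\mathbf C\|_2$ and, for $|r|<1$, the estimate
\begin{equation}\label{eq:series}
\varphi(r)=\sum_{k\ge2}\frac{r^k}{k}\le\frac12\sum_{k\ge2}|r|^k
=\frac{r^2}{2(1-|r|)} .
\end{equation}

\subsection*{Proof of Proposition~\ref{prop:main}}

(a) The $i$th row of $\bR$ is $(\be_i-\hV_i\bu_i)^\top$, where
$\bu_i=\bL_{i,\cJ_i}^\top$. So \eqref{eq:stage3} consists of $n$ separate
least-squares regressions, whose design matrices $\hV_i$ have full column
rank because $\bV$ is nonsingular. As $V_{ij}=0$ for $j<i$, their unique
solutions are
\[
\widehat\bu_i=\bG_i^{-1}\hV_i^\top\be_i=V_{ii}\bG_i^{-1}\be_{p_i}.
\]
The last entry, $\widehat L_{ii}=V_{ii}[\bG_i^{-1}]_{p_ip_i}$, is positive
since $\bG_i$ is positive definite. The residual $\be_i-\hV_i\widehat\bu_i$
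is orthogonal to the fit $\hV_i\widehat\bu_i$, so its squared norm equals its
inner product with $\be_i$, which is $1-V_{ii}\widehat L_{ii}$. This number
therefore lies in $[0,1)$, and its sum over $i$ is
$\|\bI-\hL\bV^\top\|_F^2$.

\medskip\noindent
(b) With $\bN=\bV^\top\bL$, formula \eqref{eq:kl} becomes
\begin{equation}\label{eq:klN}
\KL(Q_{\bL}\|P_{\bV})=\tfrac12\big(\|\bN\|_F^2-n\big)-\log|\det\bN| .
\end{equation}
This is \eqref{eq:sv}, as $\|\bN\|_F^2=\sum_k\sigma_k^2$ and
$|\det\bN|=\prod_k\sigma_k$.

The matrix $\bN$ is lower triangular with diagonal entries
$V_{ii}L_{ii}=1-r_i\neq0$, so
\[
\|\bN\|_F^2-n=\|\bI-\bN\|_F^2-2\sum_ir_i,\qquad
\log|\det\bN|=\sum_i\log|1-r_i| .
\]
Inserting these in \eqref{eq:klN}, with $\bI-\bN=\bV^\top\bR\bV^{-\top}$,
proves \eqref{eq:split}. The first term of \eqref{eq:split} is at most
$\kappa^2\eps^2/2$. For the second, note that
$\sum_ir_i^2\le\|\bR\|_F^2=\eps^2$. If $\eps<1$, then \eqref{eq:series} gives
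\[
\sum_i\varphi(r_i)\le\sum_i\frac{r_i^2}{2(1-\eps)}
\le\frac{\eps^2}{2(1-\eps)},
\]
which proves \eqref{eq:new}. Finally, if $\kappa\eps\le\delta<1$, then
$\kappa\ge1$ yields $\eps\le\delta$ and
$(1-\eps)^{-1}\le\kappa^2(1-\delta)^{-2}$, so that \eqref{eq:old} follows.
\qed

\subsection*{Proof of Proposition~\ref{prop:uncond}}

Take $\bL=\hL$. By Proposition~\ref{prop:main}(a), $r_i\in[0,1)$ and
$\sum_ir_i=\eps^2$. The eigenvalues of $\bG_i$ lie in $(0,\|\bV\|_2^2]$, and
$1/V_{ii}=[\bV^{-1}]_{ii}\le\|\bV^{-1}\|_2$. Consequently,
\[
1-r_i=V_{ii}^2[\bG_i^{-1}]_{p_ip_i}\ge V_{ii}^2/\|\bV\|_2^2\ge\kappa^{-2},
\]
and \eqref{eq:series} gives
\[
\varphi(r_i)\le\frac{r_i}{2}\Big(\frac1{1-r_i}-1\Big)
\le\tfrac12(\kappa^2-1)\,r_i .
\]
By \eqref{eq:split}, the divergence is at most
$\frac12\kappa^2\eps^2+\frac12(\kappa^2-1)\eps^2=(\kappa^2-\frac12)\eps^2$.
\qed

\end{document}
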